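# Tracing Two-Clock Trajectories for LTL Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time trajectory can be checked against linear temporal logic (LTL without 'next') once its trace, the sequence of regions it visits, is known. Selvaratnam, Cantoni, Davoren and Shames compute the trace of a polynomial path through semi-algebraic regions in polynomial time. We extend their theorem to *two-clock trajectories* with algebraic coefficients. These are polynomial either in time and one exponential or rotation of polynomial phase, or in two exponentials or rotations of constant rate. Degrees are counted in unary. Unless both clocks are rotations, a compressed trace over the unbounded horizon is computed, and any LTL formula is decided, in polynomial time. This covers all planar affine systems with rational data. For two rotations, the trace of any number of revolutions is compressed in polynomial time. Verification is then polynomial for each fixed formula, and in general is PSPACE-hard and in EXPTIME. No robustness margin or unproved conjecture is assumed.

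## 1. Introduction

Path checking asks whether one given behaviour satisfies a temporal formula [2]. For a continuous trajectory and an LTL formula, the answer depends only on the order in which the relevant regions are visited. Recovering this order exactly is delicate, because a trajectory may graze a boundary or cross several at once. Selvaratnam, Cantoni, Davoren and Shames solve the problem for polynomial paths and semi-algebraic regions with rational coefficients [1, Theorem 3]. Their PolyTrace algorithm isolates every boundary crossing, and runs in polynomial time.

Helices, damped oscillations and exponential transients lie outside that theorem, for two reasons. Their crossing times are usually transcendental, so polynomial root isolation does not apply. There may also be exponentially many crossings before the trace becomes periodic, if it ever does. We overcome both difficulties for the trajectories of Assumption 1, which include all polynomial ones. Theorem 2 constructs their traces, and Theorem 3 bounds the complexity of verification.

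The closest results in computer algebra concern functions $F(t,e^{q(t)})$ with integer polynomials $F,q$ of degree at most $d$ and height at most $H$. Barbagallo, Jeronimo and Sabia count their zeros in $(2dH)^{d^{O(1)}}$ operations [3], and find the feasible sign conditions of $M$ such functions in $(2dH)^{O(M^7d^6)}$ operations [4]. Corollary 2 does both in time polynomial in $M$, $d$ and $\log H$. Related decision and root isolation procedures appear in [5, 6]. Choi, Pae, Park and Yap [7] use Baker's theorem to detect in polynomial time a collision between two balls, one moving helically and the other algebraically. We treat arbitrary semi-algebraic regions and arbitrary LTL formulas.

For linear differential equations of any order, Chonev, Ouaknine and Worrell [8] decide whether a solution has a zero in a bounded interval. Their procedure assumes Schanuel's conjecture and has no complexity bound. Our results are unconditional, but restrict the spectrum. In discrete time, Karimov, Ouaknine and Worrell [9] decide LTL for linear systems of dimension at most three, in exponential space. We know of no earlier polynomial-time algorithm for exact LTL verification of continuous-time planar linear systems with semi-algebraic regions.

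Several ingredients are borrowed. Cutting a curve at its tangencies with a vector field is Khovanskii's idea [10]. Baker's theorem is used to find signs at critical points in [7, 11, 12]. Appendix A uses the classical Euclidean renormalisation of a rotation, in the spirit of [13]. Appendix B adapts the return-time argument of [9], and Appendix C is modelled on the hardness of checking compressed words [2]. Our contribution is to recover the entire ordered trace from polynomially many sign tests, without isolating individual crossings.

*Overview:* Section 2 collects the cited tools, and Section 3 states the problem. Section 4 divides time into intervals on which the regions are visited in a predictable order. Section 5 turns this into an algorithm and proves the main results. Applications follow in Section 6. Three arguments specific to two rotations are deferred to the appendices.

## 2. Preliminaries

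### 2.1 Notation

Let $\|y\|$ be the distance from $y\in\mathbb R$ to the nearest integer, and $\operatorname{Log}$ the principal logarithm. A word is in *power form* if it is written as $z_1^{m_1}\cdots z_J^{m_J}$, with explicit words $z_j$ and binary exponents $m_j$. A *straight-line program* (SLP) defines a list of words, each a letter or the concatenation of two earlier ones, and represents the last. Algorithms are deterministic, and time means bit operations.

### 2.2 Algebra

An algebraic number is encoded by its primitive minimal polynomial over $\mathbb Z$ and an isolating box. Its *height* is the largest modulus of a coefficient of that polynomial. Elements of a real number field $K=\mathbb Q(\kappa)$ are written in the power basis of $\kappa$. Coefficients are binary, and exponents in polynomials are unary.

A *cylindrical decomposition* adapted to a finite subset of $K[u,v]$ splits the $u$-axis into finitely many points and open intervals. It splits the cylinder over each into graphs of continuous semi-algebraic functions, called *sections*, and the strips they bound. Each given polynomial has constant sign on each piece.

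**Proposition 1** ([14], [15, Chapters 8–11]). *For a fixed number of variables, and coefficients in a given real number field, the following take polynomial time:*

1. *computing square-free parts;*
2. *computing an adapted cylindrical decomposition, with algebraic sample points and all signs;*
3. *deciding a prenex first-order sentence over $\mathbb R$, or computing the points and intervals defined by a prenex formula with one free variable.*

The generator $\kappa$, and any fixed number of further algebraic parameters, can be treated as extra variables.

We also use three standard facts [15]. Distinct real roots of a non-zero polynomial give distinct sign vectors to its derivatives (Thom's lemma). A univariate semi-algebraic function has one-sided limits in $\mathbb R\cup\{\pm\infty\}$. If it is positive for large $u$, it is asymptotic to $cu^\gamma$ for some $c>0$ and $\gamma\in\mathbb Q$.

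### 2.3 Transcendence

**Proposition 2** (Gelfond–Schneider [16]). *If $\lambda\in\mathbb C\setminus\{0\}$ and $\beta$ is algebraic and irrational, then $e^\lambda$ and $e^{\beta\lambda}$ are not both algebraic.*

**Proposition 3** (Baker [17, Theorem 1]). *Let $m\ge2$ and $A,B\ge4$. Let $\alpha_1,\dots,\alpha_m\ne0$ have heights at most $A$, and $\beta_0,\dots,\beta_m$ have heights at most $B$, all in a number field of degree at most $d$. Put $\Omega=(\log A)^m$ and*
$$\Lambda=\beta_0+\beta_1\operatorname{Log}\alpha_1+\dots+\beta_m\operatorname{Log}\alpha_m.\tag{1}$$
*If $\Lambda\neq0$, then $\log|\Lambda|>-(16md)^{200m}\,\Omega\log\Omega\,\log(B\Omega)$.*

A *logarithmic form* is a real number presented as in (1) with $m=7$. Shorter sums are padded with zero terms.

**Lemma 1.** *There is an absolute constant $c$ with the following property. Suppose a non-zero logarithmic form $\Lambda$ has $\alpha_j$ of encoding length at most $\nu$, and $\beta_j$ of degree at most $\nu$ and height at most $B$, where $\nu\ge2$ and $B\ge4$. Then $|\Lambda|>B^{-\nu^c}$. Moreover, the sign in $\{-1,0,1\}$ of any logarithmic form is computable in polynomial time.*

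*Proof.* Apply Proposition 3 with $d=\nu^{15}$ and $A=2^\nu$. The resulting bound shows that polynomially many bits of $\Lambda$ determine its sign. These bits are computable in polynomial time [18]. ∎

## 3. Problem formulation

### 3.1 Traces and LTL

**Definition 1.** A word $\zeta$ is a *trace* of a function $z$ on an interval $I$ if $I$ can be partitioned into non-empty intervals $I_0,I_1,\dots$, ordered from left to right and one for each letter, with $z=\zeta(k)$ on $I_k$. Traces on unbounded intervals are required to be infinite.

This agrees with [1] on $[0,\infty)$, and on $[0,1]$ for words of length at least two. Traces on consecutive disjoint intervals can be concatenated.

Formulas are built from atomic propositions with $\neg$, $\wedge$ and $\mathcal U$. The formula $\psi_1\,\mathcal U\,\psi_2$ holds at position $i$ if some position $i'\ge i$, called a *witness*, satisfies $\psi_2$, and every position in $[i,i')$ satisfies $\psi_1$. The *depth* of a formula is its nesting depth of $\mathcal U$. All traces of a signal on $[0,\infty)$ satisfy the same formulas, namely those that the signal satisfies in continuous time [1, Section 3.3].

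Two observations will be useful. First, call a position *decisive* for $\psi_1\,\mathcal U\,\psi_2$ if it satisfies $\psi_2\vee\neg\psi_1$. The formula holds at $i$ iff a decisive position exists at or after $i$, and the first one satisfies $\psi_2$.

Second, fix $\varphi$, and call the set of its subformulas true at a position the *state* there. An until-formula $\psi_1\,\mathcal U\,\psi_2$ holds iff $\psi_2$ holds, or $\psi_1$ holds and the until-formula holds at the next position. Each finite word $z$ therefore defines a *backward map*, from the state just after $z$ to the state at its first position.

### 3.2 Two-clock trajectories

A *clock* is one of the maps
$$\mathsf{lin}(\theta)=(\theta,1),\qquad \mathsf{hyp}(\theta)=(e^\theta,e^{-\theta}),\qquad \mathsf{rot}(\theta)=(\cos\theta,\sin\theta).$$

**Assumption 1.** The following data are given over a real number field $K$. Their total encoding length, including $K$, is $N\ge2$.

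1. The observation map is $h(x)=\{\mathtt g_i\mid g_i(x)\le0\}$, where $g_1,\dots,g_M\in K[x_1,\dots,x_n]$.
2. The trajectory is
$$x(t)=\rho\big(a(t),\,b(q(t))\big),\qquad t\ge0,$$
where $\rho\in K[y_1,\dots,y_4]^n$ and $(a,b)$ is one of
$$(\mathsf{lin},\mathsf{hyp}),\quad(\mathsf{lin},\mathsf{rot}),\quad(\mathsf{hyp},\mathsf{hyp}),\quad(\mathsf{hyp},\mathsf{rot}),\quad(\mathsf{rot},\mathsf{rot}).$$
3. The phase $q\in K[t]$ is non-constant. If $a\ne\mathsf{lin}$, then $q(t)=\beta t$.

Rescaling time preserves traces on $[0,\infty)$, so giving the first clock unit rate loses nothing. The setting of [1, Theorem 3] is the case $K=\mathbb Q$ and $a=\mathsf{lin}$, with $\rho$ independent of $b$.

**Problem 1.** Under Assumption 1, construct a trace of $h\circ x$, and decide whether $h\circ x\models\varphi$ for a given formula $\varphi$.

## 4. Sampling two-clock trajectories

We first let the two clocks run independently. For $(s,\theta)\in\mathbb R^2$, define
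$$G_i(s,\theta)=g_i\big(\rho(a(s),b(\theta))\big),\qquad \hat h(s,\theta)=\{\mathtt g_i\mid G_i(s,\theta)\le0\}.$$
Call $\hat h(s,\theta)$ the *label* of the point. Since $h(x(t))=\hat h(t,q(t))$, the task is to read the labels along the graph of $q$.

### 4.1 Topological conditions

**Definition 2.** A *wall system* over an open interval $I$ is a family of continuous functions $f_j:I\to\mathbb R$, indexed by a possibly empty interval of integers, such that $f_j<f_{j+1}$ and no set $\{f_j(s)\}_j$ has a finite accumulation point. Its *cells* are the graphs of the $f_j$, called *walls*, and the open *bands* into which they cut $I\times\mathbb R$. Cells are numbered consecutively from bottom to top.

**Theorem 1.** *Take a wall system over $I$ and a continuous $p:I\to\mathbb R$ such that every $f_j-p$ is strictly monotone or constant. Let $\iota(s)$ be the number of the cell containing $(s,p(s))$. Then $\iota$ is monotone, and its image is an interval of integers.*

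Suppose labels are constant on cells, and the graph of $p$ has a first and a last cell. The theorem says that listing the labels from the first cell to the last gives a trace on $I$. No crossing inside $I$ needs to be located.

*Proof.* If $p$ equals some $f_j$, then $\iota$ is constant. Assume otherwise, and take $s<s'<s''$.

Suppose $\iota(s')>\max\{\iota(s),\iota(s'')\}$. One of the cells numbered $\iota(s')$ and $\iota(s')-1$ is a wall $f$. Then $p-f$ is non-negative at $s'$, and non-positive at $s$ and $s''$. This is impossible for a strictly monotone function or a non-zero constant. The case $\iota(s')<\min\{\iota(s),\iota(s'')\}$ is excluded symmetrically. Thus $\iota(s')$ always lies between $\iota(s)$ and $\iota(s'')$, so $\iota$ is monotone.

A cell numbered strictly between two values of $\iota$ contains the graph of a continuous function: either a wall, or the mean of two adjacent walls. By the intermediate value theorem, the graph of $p$ meets it. ∎

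### 4.2 Algebraic construction of checkpoints

For a clock $c$, call $\theta\in\mathbb R$ *$c$-algebraic* if both coordinates of $c(\theta)$ are algebraic. For $c=\mathsf{lin},\mathsf{hyp},\mathsf{rot}$ respectively, such a number is encoded as
$$\alpha,\qquad \operatorname{Log}\alpha,\qquad -\mathrm i\operatorname{Log}\alpha-2\mathrm ik\operatorname{Log}(-1),\tag{2}$$
with $\alpha$ algebraic and $k$ a binary integer.

Let $S=[0,2\pi]$ if $a=\mathsf{rot}$, and $S=[0,\infty)$ otherwise. Given finitely many *checkpoints* in $S$, call the components of their complement in $S$ *slabs*.

**Lemma 2.** *Under Assumption 1, one can compute in time $N^{O(1)}$ a list of $a$-algebraic checkpoints $0=s_0<\dots<s_R$, with $s_R=2\pi$ if $a=\mathsf{rot}$, and the following data.*

1. *Over each slab, a system of differentiable walls such that $\hat h$ is constant on each cell, together with the cell labels.*
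2. *For each wall $f$, the sign $\eta_f\in\{-1,0,1\}$ of $f'-q'$, which is constant on the slab.*
3. *The limit of each wall at each finite end of its slab. It is $b$-algebraic or infinite.*
4. *For each $s_k$, a set of $b$-algebraic points such that $\hat h(s_k,\cdot)$ is constant on each complementary interval, together with the labels of these points and intervals.*

*For $b=\mathsf{hyp}$ the lists are finite. For $b=\mathsf{rot}$ they are $2\pi$-periodic in $\theta$, the lists in 1 and 4 include $\theta=\pi$, and one period is finite and is computed. An extra $a$-algebraic checkpoint may be prescribed in the input.*

*Proof.* Each clock $c$ has a coordinate $w=\chi_c(\theta)$ with $\chi_c'=D_c(w)>0$:

| $c$ | $\chi_c(\theta)$ | $D_c(w)$ | $c(\theta)$ |
|---|---|---|---|
| $\mathsf{lin}$ | $\theta$ | $1$ | $(w,1)$ |
| $\mathsf{hyp}$ | $e^\theta$ | $w$ | $(w,1/w)$ |
| $\mathsf{rot}$ | $\tan(\theta/2)$ | $(1+w^2)/2$ | $(1-w^2,\,2w)/(1+w^2)$ |

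The last row excludes $\theta\in\pi+2\pi\mathbb Z$. Put $u=\chi_a(s)$ and $v=\chi_b(\theta)$. Multiplying $G_i$ by a power of $D_a(u)D_b(v)$ gives a polynomial $F_i\in K[u,v]$ of the same sign. Since $g_i\circ\rho$ has four variables and degree at most $N^2$, this takes polynomial time.

Let $F$ be the square-free part of the product of the non-zero $F_i$, and set
$$\dot F=D_a(u)\,\partial_uF+q'(u)\,D_b(v)\,\partial_vF.$$
Here $q'(u)=q'(s)$, because either $u=s$ or $q'$ is constant. Compute a cylindrical decomposition adapted to the $F_i$, $v$, $\dot F$, and all $\partial_v^jF$ with $j\ge0$. Take as checkpoints the following points of $S$:

- $0$, any prescribed point, and also $\pi$ and $2\pi$ if $a=\mathsf{rot}$;
- every $s$ for which $\chi_a(s)$ is a division point of the $u$-axis;
- if $b=\mathsf{rot}$, the zeros of $q'$ and of each $G_i(\cdot,\pi)$ that is not identically zero.

These are $a$-algebraic and polynomially many. The map $\chi_a$ sends each slab into a single open interval of the decomposition of the $u$-axis.

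*Part 1.* Consider the sections $v=\xi(u)$ over that open interval on which $F$ vanishes. If $b=\mathsf{hyp}$, take the walls $\log\xi(\chi_a(s))$ for the positive sections. If $b=\mathsf{rot}$, take the walls $2\arctan\xi(\chi_a(s))+2\pi j$ and the constant walls $\pi+2\pi j$, for $j\in\mathbb Z$.

Each band is connected, and no non-zero $F_i$ vanishes on its image. Hence labels are constant on bands and on walls arising from sections, and can be read from the decomposition. On the walls $\pi+2\pi j$, they are constant by the choice of checkpoints, and are given by signs of univariate polynomials.

Since $F$ is square-free, $F$ and $\partial_vF$ are coprime in $K(u)[v]$. Their common zeros thus have finitely many $u$-coordinates. The constant sign of $\partial_vF$ on $\xi$ is therefore non-zero, and $\xi$ is differentiable by the implicit function theorem.

*Part 2.* For a wall arising from $\xi$, implicit differentiation gives
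$$f'-q'=-\frac{\dot F}{D_b(v)\,\partial_vF}\quad\text{at }(u,\xi(u)).$$
The decomposition supplies its constant sign. For the added constant walls, $f'-q'=-q'$, which has no zero in the slab.

*Part 3.* By Thom's lemma, the graph of $\xi$ has a quantifier-free definition using its base interval and the signs of the $\partial_v^jF$. At a finite end of the slab, $\chi_a(s)$ tends to an algebraic number or to $\pm\infty$. The corresponding limit of $\xi$ is thus described by a prenex formula with a fixed number of variables. By Proposition 1 it can be computed, and it is algebraic or infinite. Applying $\log$ or $2\arctan$ gives the limit of the wall.

*Part 4.* Write each $G_i(s_k,\cdot)$ in the coordinate $v$ and clear denominators. This gives univariate polynomials over $K(a(s_k))$. Take the values of $\theta$ corresponding to roots of the non-zero ones, and add $\pi+2\pi\mathbb Z$ if $b=\mathsf{rot}$. Proposition 1 gives these points and all the labels. ∎

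A *vertex* is a pair $(s_k,\theta)$ in which $\theta$ is a finite limit at $s_k$ from Part 3, or a point from Part 4. For $b=\mathsf{rot}$, all translates of $\theta$ by $2\pi\mathbb Z$ are included.

## 5. Algorithmic implementation

Assumption 1 and the data of Lemma 2 are fixed throughout this section.

### 5.1 Checkpoints and bounded slabs

**Lemma 3.** *Let $p=q+\gamma$, with $\gamma\in\mathbb R$. The signs of $\theta-p(s)$ at the vertices $(s,\theta)$ determine:*

- *the label $\hat h(s_k,p(s_k))$ at each checkpoint;*
- *the first cell visited by the graph of $p$ in each slab;*
- *a trace of $s\mapsto\hat h(s,p(s))$ on each bounded slab.*

*If $\gamma=0$, these are computable in polynomial time, with the traces in power form. The same holds if $a=b=\mathsf{rot}$ and $\gamma$ is the mean of the values of $\theta-\beta s$ at two given vertices.*

*Proof.* The label at $s_k$ is found by locating $p(s_k)$ among the points of Lemma 2, Part 4.

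By Part 2, Theorem 1 applies on each slab. Near a finite endpoint, $\iota$ is bounded: either there are finitely many walls, or $p$ stays between two constant walls. Being monotone, $\iota$ is constant near that endpoint.

Just to the right of $s_k$, the sign of $f-p$ is the sign of its limit, if that limit is non-zero. Otherwise it is $\eta_f$. Just to the left of $s_{k+1}$, the same rule holds with $-\eta_f$. These signs identify the first and last cells, and Theorem 1 gives the trace.

By (2), each required number $\theta-p(s)$ is a logarithmic form. It involves $\operatorname{Log}(-1)$, at most two logarithms from the vertex, and at most four from $\gamma$. Lemma 1 decides its sign.

For $b=\mathsf{hyp}$ there are polynomially many vertices and cells. For $b=\mathsf{rot}$, first approximate $p(s_k)$ to within $1$. Only three periods of vertices then need testing. The cell labels are periodic, so the trace on a slab is $z^mz'$, where $z$ lists one period and $z'$ is a prefix of $z$. The exponent is at most $|q(s_{k+1})-q(s_k)|/2\pi+2$, so it has polynomial bit length. ∎

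### 5.2 The unbounded slab

**Lemma 4.** *If $a\ne\mathsf{rot}$, a trace of $h\circ x$ on $(s_R,\infty)$ of the form $z'z^\omega$ is computable in polynomial time.*

*Proof.* Lemma 3 gives the first cell. If $b=\mathsf{rot}$, then $q(s)\to\pm\infty$, and so $\iota(s)\to\pm\infty$. The trace repeats one period of cell labels forever, in the direction given by the leading coefficient of $q$.

Suppose $b=\mathsf{hyp}$. There are finitely many cells, so there is a last one, whose label can be repeated forever. To identify it, we need the eventual sign of $f-q$ for each wall $f=\log\xi\circ\chi_a$.

Write $\xi(u)\sim cu^\gamma$ as $u\to\infty$. Since $F(u,\xi(u))=0$, two distinct monomials of $F$ must have the same order of growth along $\xi$. Hence $\gamma$ belongs to
$$\Gamma=\{k/l\mid k,l\in\mathbb Z,\ |k|\le\deg F,\ 1\le l\le\deg F\}.$$
If $a=\mathsf{lin}$, then $f(s)=\gamma\log s+O(1)$. If $a=\mathsf{hyp}$, then $f(s)=\gamma s+O(1)$. Unless $a=\mathsf{hyp}$ and $\beta\in\Gamma$, the monotone function $f-q$ is therefore unbounded at infinity, and its eventual sign is $\eta_f$.

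In the remaining case, write $\beta=k/l$ as in the definition of $\Gamma$. The sign of $f-q$ is that of $\xi(u)^l-u^k$, whose eventual value is decided by Proposition 1. ∎

### 5.3 Two rotations

Let $a=b=\mathsf{rot}$. For $y\in\mathbb R$, let $W(y)$ be the trace on $[0,2\pi)$ assembled from Lemma 3 with $p(s)=\beta s+2\pi y$. The function $W$ is $1$-periodic. It is constant on each component of the complement of
$$C=\{(\theta-\beta s)/2\pi\mid (s,\theta)\text{ is a vertex}\},$$
because no vertex sign changes there. The set $C$ is non-empty and $1$-periodic, with polynomially many points per period.

Sort one period of $C$ by Lemma 1. Then apply Lemma 3 at each of its points, and at the midpoint of each gap. This tabulates $W$ in polynomial time.

By periodicity of $\hat h$,
$$h(x(2\pi k+s))=\hat h(s,\beta s+2\pi k\beta).$$
The *block* $W_k:=W(k\beta)$ is therefore a trace of $h\circ x$ on $[2\pi k,2\pi(k+1))$.

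**Lemma 5.** *Given integers $k\ge0$ and $H\ge1$, an SLP for $W_k\cdots W_{k+H-1}$ is computable in time $(N+\log(k+H))^{O(1)}$.*

The proof is in Appendix A.

### 5.4 ClockTrace algorithm

**Algorithm 1** (ClockTrace).

1. Compute the data of Lemma 2. If a horizon $T$ is given, prescribe it as a checkpoint.
2. If $a=b=\mathsf{rot}$, tabulate $W$ and return the SLP of Lemma 5 for the requested blocks.
3. Otherwise, apply Lemma 3 with $p=q$. Output checkpoint labels and slab traces alternately, from left to right.
4. If $T$ is given, stop after its label. If not, output the word of Lemma 4 after the label of $s_R$.

**Theorem 2** (Main theorem). *Under Assumption 1, ClockTrace has the following properties.*

1. *If $a\ne\mathsf{rot}$, it returns in time $N^{O(1)}$ a trace of $h\circ x$ on $[0,\infty)$ of the form*
$$z_1^{m_1}\cdots z_J^{m_J}z^\omega,\tag{3}$$
*with explicit words and binary exponents.*
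2. *If $a=\mathsf{lin}$ and a positive horizon $T\in K$ is part of the input, it returns in time $N^{O(1)}$ a trace on $[0,T]$ in power form.*
3. *If $a=b=\mathsf{rot}$, then $W_0W_1\cdots$ is a trace of $h\circ x$. Given $k\ge0$ and $H\ge1$, it returns an SLP for $W_k\cdots W_{k+H-1}$ in time $(N+\log(k+H))^{O(1)}$.*

Part 2 includes the polynomial paths of [1], and polynomial splines follow by concatenation. Tangencies, simultaneous crossings and motion along a boundary are permitted in all three parts.

*Proof.* The checkpoints and slabs partition $S$ into polynomially many intervals. Lemmas 3 and 4 give a trace on each in polynomial time. Concatenating them proves Parts 1 and 2. The intervals $[2\pi k,2\pi(k+1))$ partition $[0,\infty)$, so Section 5.3 and Lemma 5 give Part 3. ∎

### 5.5 Computational complexity of verification

Expanding (3) could take exponential time, and $W_0W_1\cdots$ need not be ultimately periodic. The second difficulty is met by the next lemma, proved in Appendix B.

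**Lemma 6.** *Let $a=b=\mathsf{rot}$ and $\delta\ge0$. In time $N^{O(\delta+1)}$ one can compute a binary integer $H\ge1$ with the following property. Any until-formula of depth at most $\delta$ that holds at a position in block $k$ has a witness in a block numbered at most $k+H$.*

**Theorem 3.** *Let Assumption 1 hold, and let $\varphi$ have length $|\varphi|$ and depth $\delta$.*

1. *If $a\ne\mathsf{rot}$, then $h\circ x\models\varphi$ is decidable in time $(N+|\varphi|)^{O(1)}$.*
2. *If $a=b=\mathsf{rot}$, it is decidable in time $2^{O(|\varphi|)}N^{O(\delta+1)}$.*
3. *With $h$ and $\varphi$ as input, it is PSPACE-hard for the fixed trajectory $(\cos t,\sin t,\cos\sqrt2t,\sin\sqrt2t)$.*

Thus the exception in Part 1 cannot be removed unless $\mathrm P=\mathrm{PSPACE}$.

*Proof. Part 1.* We use a form of the stuttering principle [19]. For a non-empty finite word $z$ and an infinite word $w$, all words $z^mw$ with $m\ge j+1$ satisfy the same formulas of depth at most $j$.

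This is clear for $j=0$. Let $\psi=\psi_1\,\mathcal U\,\psi_2$ have depth $j\ge1$. The values of $\psi_1$ and $\psi_2$ throughout the first copy of $z$ are determined by the values of their subformulas on $z^{m-1}w$. By induction, they are independent of $m\ge j+1$. If that copy contains a decisive position, it settles $\psi$. Otherwise $z^mw$ and $z^{m-1}w$ agree on $\psi$. This proves the principle.

Replacing each $m_i$ in (3) by $\min\{m_i,\delta+1\}$ therefore preserves the state at the start of that power, and hence the truth of $\varphi$. The result is an explicit ultimately periodic word of polynomial size. Such a word can be checked in polynomial time [2].

*Part 2.* Take $H$ from Lemma 6. Starting from the empty state, apply the backward maps of blocks $\delta H,\delta H-1,\dots,0$. For each $1\le j\le\delta$, delete all until-formulas of depth $j$ from the current state just before processing block $(\delta-j+1)H$.

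We claim that the computed values of formulas of depth at most $j$ are correct in blocks $0,\dots,(\delta-j)H$. This is clear for $j=0$. For $j\ge1$, the deletion means that an until-formula of depth $j$ is marked true there iff it has a witness no later than block $(\delta-j+1)H$, according to the computed values of its operands. Those values are correct by induction, and Lemma 6 shows that the cutoff loses nothing. This proves the claim. Taking $j=\delta$ gives the correct value of $\varphi$ at the first position.

Apart from block $0$, there are $\delta$ segments of $H$ blocks between deletions. Lemma 5 gives their SLPs in time $N^{O(\delta+1)}$. Tabulating the backward map of each SLP entry, by composition, costs $2^{O(|\varphi|)}$ per entry.

*Part 3* is proved in Appendix C. ∎

## 6. Examples and applications

### 6.1 Two examples

Take the spiral $x(t)=e^{-t/2^{20}}(\cos t,\sin t)$, with $g_1=x_2$ and $g_2=4x_1^2+4x_2^2-1$. After rescaling time, it has type $(\mathsf{hyp},\mathsf{rot})$. It enters the disc $g_2\le0$ after $2^{20}\log2/2\pi\approx115676.6$ revolutions, so one trace is
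$$\{\mathtt g_1\}\,\big(\emptyset\,\{\mathtt g_1\}\big)^{115677}\,\big(\{\mathtt g_1,\mathtt g_2\}\,\{\mathtt g_2\}\big)^\omega.$$
The exponent grows exponentially with the bit length of the damping rate. Compression is therefore necessary in Theorem 2.

Next take $x(t)=(\sin t,\sin\sqrt2t)$, with $g_i=x_i^2$. In any trace, each occurrence of $\mathtt g_i$ represents one zero of $x_i$. The ratio of occurrences of $\mathtt g_2$ to those of $\mathtt g_1$ tends to $\sqrt2$, so no trace is ultimately periodic. Theorem 3 nevertheless applies.

### 6.2 Affine systems

**Corollary 1.** *Let $x$ solve $\dot x=Ax+c$ in $\mathbb R^n$, where $A$, $c$, $x(0)$ and the coefficients of the $g_i$ are rational. LTL verification on $[0,\infty)$ takes polynomial time if $n=2$, or if $n=3$ and $\operatorname{tr}A=0$.*

*It also does so if $n=4$ and $A$ has an even characteristic polynomial, as Hamiltonian matrices do, unless $A$ has four distinct purely imaginary eigenvalues. In that case the bound of Theorem 3, Part 2 holds.*

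*Proof.* Each coordinate of $x$ is a linear combination, with real algebraic coefficients, of functions $t^ke^{\sigma t}\cos\omega t$ and $t^ke^{\sigma t}\sin\omega t$. Here $k\le n$, and $\sigma+\mathrm i\omega$ is zero or an eigenvalue of $A$. For $n\le4$, this expansion is computable in polynomial time, over a field of bounded degree.

If $A$ is invertible with simple eigenvalues, only $k=0$ occurs. With all parameters real, the possible spectra are:

- for $n=2$: $\{\lambda,\mu\}$ or $\{\sigma\pm\mathrm i\omega\}$;
- for $n=3$: $\{\lambda,\mu,-\lambda-\mu\}$ or $\{\sigma\pm\mathrm i\omega,-2\sigma\}$;
- for $n=4$: $\{\pm\lambda,\pm\mu\}$, $\{\pm\lambda,\pm\mathrm i\omega\}$, $\{\pm\sigma\pm\mathrm i\omega\}$ or $\{\pm\mathrm i\omega,\pm\mathrm i\omega'\}$.

In each case, $x$ is a polynomial of bounded degree in at most two clocks of constant rate. Only the last case needs two rotations.

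If $A$ is singular or has a repeated eigenvalue, the hypotheses force its spectrum into $\{0,\pm\lambda,\pm2\lambda\}$, with $\lambda$ real or purely imaginary. Then $t$ and one further clock suffice.

Add an unused clock of type $\mathsf{lin}$ or $\mathsf{hyp}$ if necessary, rescale time, and apply Theorem 3. ∎

### 6.3 Signs and zeros

**Corollary 2.** *Let $q$ be a non-constant integer polynomial, and $P_1,\dots,P_M$ integer polynomials, with unary degrees. Consider either the functions $P_i(t,e^{q(t)})$ or the functions $P_i(t,\cos q(t),\sin q(t))$. On $\mathbb R$, or on a non-degenerate closed interval with rational endpoints, one can compute in polynomial time their realised sign vectors and the number of distinct zeros of each, which may be infinite.*

*Proof.* Translation and reflection reduce the problem to $[0,T]$ and $[0,\infty)$. Apply Theorem 2 with $a=\mathsf{lin}$ and the propositions $P_i\le0$ and $-P_i\le0$. The letters of the trace give the sign vectors.

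If every letter records a zero of the $i$th function, it vanishes identically. Otherwise its zeros are isolated, by analyticity, and each letter recording a zero represents exactly one. These letters can be counted directly in the compressed trace. ∎

**Remark 1** (Three clocks). An argument in the manner of [8] shows an obstacle to adding a third clock. For real algebraic irrational $\beta$, put $\mu=\liminf_{k\to\infty}k\|k\beta\|\in[0,1]$. On the trajectory $(t,\sin t,\sin\beta t)$, take a rational $c>0$ and the formula
$$\square\lozenge\,(x_2=0\ \wedge\ x_1^2x_3^2\le c^2).$$
At $t=\pi k$ we have $|x_1x_3|=\pi k\sin(\pi\|k\beta\|)$, whose limit inferior is $\pi^2\mu$. Truth of the formula implies $\pi^2\mu\le c$, and falsity implies $\pi^2\mu\ge c$. A verification algorithm for these trajectories would therefore approximate $\mu$ to any precision, given $\beta$. No algorithm for that task is known to us.

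## 7. Conclusion

Polynomial-time trace generation extends from polynomial paths to two-clock trajectories, provided traces are compressed. Between checkpoints, the trajectory meets the cells in monotone order. At checkpoints, its position is determined by linear forms in a bounded number of logarithms. This gives exact LTL verification over the unbounded horizon, in polynomial time unless both clocks are rotations.

The polynomial exponents inherited from Baker's theorem are large, and no practical speed-up over PolyTrace is claimed. The exact complexity for two rotations, between PSPACE and EXPTIME, is left open. Bounded temporal operators are not treated.

## Appendix A. Compression of rotation traces

*Proof of Lemma 5.* We solve a more general problem recursively. Let $\Phi$ be an $\ell$-periodic word-valued function that is constant between consecutive points of an $\ell$-periodic set $D$. Put $m=|D\cap[0,\ell)|$, and suppose the values of $\Phi$ are entries of an SLP. We extend that SLP to represent
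$$\Phi(y)\,\Phi(y+r)\cdots\Phi(y+(H-1)r).\tag{4}$$
Initially, $(\Phi,\ell,D,y,r)=(W,1,C,k\beta,\beta)$. Powers are converted to SLPs by repeated squaring.

Reduce $r$ modulo $\ell$ so that $|r|\le\ell/2$. If $r<0$, replace $\Phi(z),D,y,r$ by $\Phi(-z),-D,-y,-r$. Then reduce $y$ into $[0,\ell)$. If $r=0$, the product (4) is a single power.

Otherwise, its arguments fall into the windows $[j\ell,(j+1)\ell)$ for $0\le j\le J$, where window $J$ contains the last argument. Each window contributes a product of at most $2m+1$ powers, whose exponents can be found by binary search. Treat windows $0$ and $J$ in this way. This finishes the case $J\le1$.

For $J\ge2$, let $\Phi'(z)$ be the product of the values of $\Phi$ on $(z+r\mathbb Z)\cap[0,\ell)$, in increasing order. This function is $r$-periodic, and constant between consecutive points of
$$D'=\big((D\cap[0,\ell))\cup\{0,\ell\}\big)+r\mathbb Z.$$
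There are at most $m+2$ such points per period. Tabulate $\Phi'$ at these points and at the midpoints of the gaps. Each value is again a product of at most $2m+1$ powers.

Windows $1,\dots,J-1$ contribute exactly
$$\Phi'(y-\ell)\,\Phi'(y-2\ell)\cdots\Phi'(y-(J-1)\ell),$$
which is another instance of (4). Each of these windows contains at least two arguments, so $J-1\le H/2$. The recursion therefore has at most $1+\log_2H$ levels.

It remains to bound the arithmetic. Whenever recursion occurs, window $1$ contains at least $\lfloor\ell/r\rfloor$ arguments, so $\ell/r\le H+1$. All new exponents, and all quotients after the initial reduction, are thus $O(H)$.

The numbers $\ell,r,y$ stay in $\mathbb Z+\mathbb Z\beta$. Each stored point of $D$ has the form $\pm c+j+j'\beta$, with $c\in(C\cap[0,1))\cup\{0\}$ and $j,j'\in\mathbb Z$. The integer coefficients grow by a factor $O(H)$ per level, so their bit lengths stay polynomial.

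Each comparison involves at most three points $c$: two from a midpoint, and one from $D$. Multiplied by $2\pi$, it is a sign test on a logarithmic form, so Lemma 1 applies. ∎

## Appendix B. Return times and witnesses

**Lemma 7.** *Let $a=b=\mathsf{rot}$. There is an integer $E=N^{O(1)}$, computable from $N$, with the following property. For all integers $L\ge2$, $k\ge1$ and $k'\ge0$, some integer $k''\in[k',k'+L^E]$ satisfies $W_{k''+l}=W_{k+l}$ for all $0\le l<L$.*

*Proof.* If $\beta$ is rational, the blocks have period at most $2^N$, and any $E\ge N$ works. Assume $\beta$ is irrational, and put $C_L=\bigcup_{0\le l<L}(C-l\beta)$.

First, $k\beta\notin C$ for every $k\ge1$. Otherwise some vertex would satisfy $\theta=\beta(s+2\pi k)$. Since $e^{\mathrm is}$ and $e^{\mathrm i\theta}$ are algebraic, this contradicts Proposition 2 with $\lambda=\mathrm i(s+2\pi k)\neq0$. Consequently, $k\beta$ lies in a component $U$ of $\mathbb R\setminus C_L$. It suffices to find $k''$ in the stated range with $k''\beta\in U+\mathbb Z$.

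A difference of modulus at most $1$ between points of $C_L$ has the form $c-c'+j\beta+j'$, where $c,c'\in C\cap[0,1)$, $|j|<L$ and $|j'|\le L|\beta|+2$. Multiplied by $2\pi$, it is a logarithmic form with $\nu=N^{O(1)}$ and $B=L^{N^{O(1)}}$. By Lemma 1, distinct points of $C_L$ are at least $L^{-e}$ apart, for an integer $e=N^{O(1)}$ independent of $L$. Hence $U$ has length at least $L^{-e}$. Applying the same bound to $C_{2m}$ gives $\|m\beta\|\ge(2m)^{-e}$ for every $m\ge1$.

By Dirichlet's approximation theorem, some $1\le m\le L^e$ satisfies $\|m\beta\|<L^{-e}$. The preceding bound gives $\|m\beta\|\ge L^{-e(e+1)}$. The points $(k'+jm)\beta$, for $0\le j\le L^{e(e+1)}$, therefore make a full turn of $\mathbb R/\mathbb Z$ in steps shorter than $U$. One of them lies in $U+\mathbb Z$. Take $E=\max\{N,e(e+2)\}$. ∎

*Proof of Lemma 6.* Put $L_0=2$ and $L_{j+1}=L_j^{E+2}$. We prove the following statement by induction, obtaining the witness bound along the way.

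$(*_j)$ If $k,k'\ge1$ and $W_{k+l}=W_{k'+l}$ for $0\le l<L_j$, then formulas of depth at most $j$ have equal values at corresponding positions of blocks $k$ and $k'$.

Statement $(*_0)$ is clear. Assume $(*_j)$, and let $\psi=\psi_1\,\mathcal U\,\psi_2$ have depth $j+1$.

If no block after block $0$ contains a decisive position, then $\psi$ is false in all those blocks, and every witness lies in block $0$.

Otherwise, Lemma 7 and $(*_j)$ show that, for every $k\ge0$, one of the blocks $k+1,\dots,k+1+L_j^E$ contains a decisive position. So if $\psi$ holds at a position in block $k$, it has a witness no later than block $k+1+L_j^E\le k+L_{j+1}$. Moreover, its values in block $k$ are determined by those of $\psi_1$ and $\psi_2$ in blocks $k,\dots,k+1+L_j^E$. For $k\ge1$, statement $(*_j)$ shows that these are determined by the $L_j^E+L_j+1\le L_{j+1}$ blocks starting at $k$.

In both cases $\psi$ obeys $(*_{j+1})$, and Boolean combinations inherit this property. Finally, take $H=L_\delta$, for which $\log_2H=(E+2)^\delta$. ∎

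## Appendix C. Hardness for two rotations

*Proof of Theorem 3, Part 3.* Let $m\ge1$, and let $p$ be the integer nearest to $m\sqrt2$. From $|2m^2-p^2|\ge1$ we obtain
$$\|m\sqrt2\|\ge1/(4m).\tag{5}$$

It follows that any $Q$ consecutive multiples of $\sqrt2$ meet every open arc of length $6/Q$ in $\mathbb R/\mathbb Z$. Indeed, Dirichlet's theorem gives coprime $p,m$ with $1\le m\le Q$ and $|m\sqrt2-p|<1/Q$. By (5), $m>Q/4$. The first $m$ of the multiples are then within $1/Q$ of the respective points of a full grid of spacing $1/m<4/Q$. Every point of the circle is thus at distance less than $3/Q$ from one of them.

We reduce from the truth of a quantified Boolean formula $\mathsf Q_rX_r\cdots\mathsf Q_1X_1\,\psi$. For $1\le i\le r+1$, put $\varepsilon_i=200^{-i}$ and
$$P_i:\quad x_1\ge1\ \wedge\ x_3>0\ \wedge\ x_4^2<\varepsilon_i^2.$$
This holds exactly at the times $2\pi k$ with $\|k\sqrt2\|<d_i$, where $d_i=\arcsin(\varepsilon_i)/2\pi\in[\varepsilon_i/7,\varepsilon_i/4]$. Call these times *$i$-visits*, and call a visit *positive* if $x_4>0$ there.

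Every $(i+1)$-visit is an $i$-visit, and time $0$ is an $(r+1)$-visit. There are infinitely many visits of each level. They are isolated in time, so each occupies one position of a trace, and the following position is not a visit.

By (5), the indices $k$ of consecutive $(i+1)$-visits differ by more than $1/(8d_{i+1})\ge100/\varepsilon_i$. By the arc property, any $42/\varepsilon_i$ consecutive indices include both a positive and a non-positive $i$-visit. Hence at least two $i$-visits of each kind lie strictly between consecutive $(i+1)$-visits.

Define
$$\mathsf{After}_i(\phi)=P_i\,\mathcal U\,(\neg P_i\wedge\phi),\qquad
\mathsf{Some}_i(\phi)=\neg P_{i+1}\,\mathcal U\,\big(\neg P_{i+1}\wedge P_i\wedge\mathsf{After}_i(\phi)\big).$$
Obtain $\varphi_0$ from $\psi$ by replacing each $X_j$ with $\neg P_j\,\mathcal U\,(P_j\wedge x_4>0)$. Set $\varphi_i=\mathsf{Some}_i(\varphi_{i-1})$ if $\mathsf Q_i=\exists$, and $\varphi_i=\neg\mathsf{Some}_i(\neg\varphi_{i-1})$ otherwise.

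We claim that, at the position following an $(i+1)$-visit, $\varphi_i$ has the value of $\mathsf Q_iX_i\cdots\mathsf Q_1X_1\,\psi$, where each $X_j$ with $j>i$ is true iff the next $j$-visit is positive. For $i=0$ this is immediate.

For $i\ge1$, the operator $\mathsf{Some}_i$ ranges over the positions following those $i$-visits that strictly precede the next $(i+1)$-visit. At these positions, the values of $X_j$ for $j>i$ are unchanged. Both values of $X_i$ occur, because the second $i$-visit of each kind is preceded by an $i$-visit in this range. The claim follows by induction.

Thus the trajectory satisfies $\mathsf{After}_{r+1}(\varphi_r)$ iff the quantified formula is true. Each $\varphi_i$ contains one copy of $\varphi_{i-1}$, and each $\varepsilon_i$ has $O(r)$ bits, so the reduction takes polynomial time. ∎
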